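# A distance-based adaptive line-of-sight (ALOS) guidance law with almost global stability guarantees on 3-D paths of bounded slope and curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coates and Fossen (2025) state uniform semi-global exponential stability (USGES) of 3-D adaptive line-of-sight (ALOS) guidance on straight and piecewise-planar paths, and leave global results for general curves open. We show that the law they analyze admits no such result: for every tuning, it is unstable on some smooth, tightly wound path of arbitrarily small slope. We then give a modified law, which measures only position and integrates over path distance instead of time. Assume perfect autopilots, constant crab angles, and an unknown time-varying speed with a positive lower bound and a known upper bound. For all positive adaptive gains and look-ahead distances, we prove USGES on every path of bounded horizontal curvature whose elevation bound, plus twice the vertical crab-angle bound, is below 90°. The only initial states excluded are those with a horizontal estimation error of exactly 180°. The exponential rate is explicit and independent of curvature, torsion and initial error. We also obtain explicit ultimate error bounds for arbitrarily fast crab-angle variations and autopilot errors whose horizontal sum is bounded below 45°, given a larger slope margin, a suitably initialized estimate and a sufficiently high horizontal gain.

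## 1 Introduction

Line-of-sight (LOS) guidance can reject drift through an integral state (Børhaug et al., 2008) or an adaptive crab-angle estimate (Fossen, 2023). Several results cover curved paths. Belleter et al. (2019) prove global asymptotic stability in the plane, using a current observer driven by relative-velocity measurements. Schmidt-Didlaukies et al. (2024) give an input-to-state stable integral LOS law with anti-windup. Coates et al. (2023) obtain almost global path following in 3-D, without integral action.

The 3-D ALOS law is due to Fossen and Aguiar (2024). Recently, Coates and Fossen (2025) analyzed it in a spherical amplitude–phase model. Their Theorem 1 states USGES for straight lines, and they extend it to paths that are piecewise horizontal or contained in a vertical plane. On other curves they obtain uniform local exponential stability (ULES) when the path frame twists slowly, and they pose the global problem as future work. A later fixed-time variant (Yang et al., 2026) is analyzed on straight segments and concerns convergence to a neighborhood of the origin. We know of no non-local result for general 3-D curves with both crab angles and the speed unknown.

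This paper makes four contributions:

1. It shows that no tuning makes the existing law even locally stable on all curves, so the law has to be changed.
2. It gives a *distance-based* ALOS law that needs no further measurement and respects a pitch limit.
3. It proves USGES of this law on paths of bounded horizontal curvature, for ideal autopilots, constant crab angles, bounded speed and horizontal estimation errors below 180°. A slope margin is required, but there is no smallness condition on curvature, torsion, adaptive gains or speed variation.
4. It gives ultimate bounds for bounded, time-varying crab angles and autopilot errors, at high horizontal gain and with a larger slope margin.

The design draws on known ideas. Writing an estimate as an integrator state plus a function of the measurement is the immersion-and-invariance construction (Astolfi and Ortega, 2003), and it also underlies reduced-order sideslip observers (Liu et al., 2017). Spatial integration is used by He et al. (2022). The path variable is a design freedom in Lapierre and Soetanto (2007), and an error-dependent look-ahead distance appears in Belleter et al. (2019).

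Section 2 fixes the model. Section 3 presents the new formulation and compares it with the existing one. Section 4 proves the main theorem, Section 5 treats time-varying crab angles, and Section 6 concludes.

## 2 Kinematic preliminaries

We use the spherical model of Coates and Fossen (2025). The North–East–Down position $\boldsymbol p^n=[x^n,y^n,z^n]^\top$ satisfies
$$
\dot x^n=U_h\cos\chi,\qquad \dot y^n=U_h\sin\chi,\qquad \dot z^n=-U_h\tan\gamma, \tag{1}
$$
where $U$ is the speed and $U_h=U\cos\gamma$. The course is $\chi=\psi+\beta_c$ (mod $2\pi$) and the flight-path angle is $\gamma=\theta-\alpha_c$. Here $\psi,\theta$ are yaw and pitch, and $\beta_c,\alpha_c$ are the horizontal and vertical crab angles. The model is valid while $|\theta|,|\gamma|<\pi/2$.

The path $\boldsymbol p_d(\varpi)$, $\varpi\in\mathbb R$, has azimuth $\pi_h$ and elevation $\pi_v$. We parametrize it by horizontal arc length:
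$$
\frac{d\boldsymbol p_d}{d\varpi}=[\cos\pi_h,\ \sin\pi_h,\ -\tan\pi_v]^\top,\qquad \kappa:=\frac{d\pi_h}{d\varpi}.
$$
With $\boldsymbol R_y,\boldsymbol R_z$ the elementary rotations, define the errors in a level frame by
$$
[x,y,z]^\top=\boldsymbol R_z^\top(\pi_h)\big(\boldsymbol p^n-\boldsymbol p_d(\varpi)\big).
$$
The usual PATH-frame error $[x_e^p,y_e^p,z_e^p]^\top=\boldsymbol R_y^\top(\pi_v)[x,y,z]^\top$ has the same norm. Writing $\nu=\dot\varpi$, differentiation gives
$$
\begin{aligned}
\dot x&=U_h\cos(\chi-\pi_h)-(1-\kappa y)\nu,\\
\dot y&=U_h\sin(\chi-\pi_h)-\kappa x\nu,\\
\dot z&=-U_h\tan\gamma+\nu\tan\pi_v .
\end{aligned}\tag{2}
$$

**Assumption 1.** The autopilots are ideal: $\psi=\psi_d$ and $\theta=\theta_d$.

**Assumption 2.** The crab angles are unknown constants, and $|\alpha_c|\le\bar\alpha$.

**Assumption 3.** The speed is a measurable function of time with $0<U_{\min}\le U(t)\le U_{\max}$.

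**Assumption 4.** The function $\pi_h$ is $C^1$ and $\pi_v$ is continuous. Moreover, $|\kappa|\le\bar\kappa$, $|\pi_v|\le\bar\pi_v$ and $\bar\pi_v+2\bar\alpha<\pi/2$.

The path may intersect itself, and $\bar\kappa$ may be arbitrarily large. No bound is placed on torsion or vertical curvature. Estimation errors are written $\tilde\alpha_c=\alpha_c-\hat\alpha_c$ and $\tilde\beta_c=\beta_c-\hat\beta_c$, the latter reduced modulo $2\pi$ to $[-\pi,\pi)$.

### 2.1 Time-based ALOS law

We call the law of Fossen and Aguiar (2024) *time-based*. It reads
$$
\begin{aligned}
\psi_d&=\pi_h-\hat\beta_c-\arctan\frac{y_e^p}{\Delta_h},&
\dot{\hat\beta}_c&=\frac{k_h\Delta_h\operatorname{Proj}(\hat\beta_c,y_e^p)}{\sqrt{\Delta_h^2+(y_e^p)^2}},\\
\theta_d&=\pi_v+\hat\alpha_c+\arctan\frac{z_e^p}{\Delta_v},&
\dot{\hat\alpha}_c&=\frac{k_v\Delta_v\operatorname{Proj}(\hat\alpha_c,z_e^p)}{\sqrt{\Delta_v^2+(z_e^p)^2}}.
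\end{aligned}\tag{3}
$$
As usual, the projection is taken to be inactive near the true crab angles, where it returns its second argument. The path variable is chosen so that $x_e^p\equiv0$. The errors then obey (Coates and Fossen, 2025, Section 5)
$$
\begin{aligned}
\dot y_e^p&=U_h\sin(\chi-\pi_h)+\omega_xz_e^p,\\
\dot z_e^p&=-U\sin(\gamma-\pi_v)-\omega_xy_e^p+U_h\sin\pi_v\,\big(\cos(\chi-\pi_h)-1\big),
\end{aligned}\tag{4}
$$
with twist rate $\omega_x=-\dot\pi_h\sin\pi_v$.

## 3 Distance-based formulation

By Assumption 4, we can select limits $\bar\theta,\bar\gamma$ such that
$$
\bar\pi_v+\bar\alpha<\bar\theta,\qquad \bar\theta+\bar\alpha<\bar\gamma<\pi/2. \tag{5}
$$
Let $\operatorname{sat}_a$ denote clipping to $[-a,a]$, and let $\operatorname{Sgn}$ be the sign function with $\operatorname{Sgn}(0)=[-1,1]$. For look-ahead distances $\Delta_h,\Delta_v>0$, put
$$
\Delta_x=\sqrt{\Delta_h^2+x^2},\qquad q=\frac{x+\Delta_x}{\Delta_h},\qquad
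\mu_h=\arctan\frac{y}{\Delta_x},\qquad \mu_v=\arctan\frac{z}{\Delta_v}.
$$

**Definition 1 (Distance-based ALOS law).** Let $\ell_h,\ell_v>0$ and $M\ge2U_{\max}$, and let (5) hold. The law has states $\varpi,\zeta_h,\zeta_v$ and is given by
$$
\begin{aligned}
\psi_d&=\pi_h-\hat\beta_c-\mu_h, & \hat\beta_c&=\zeta_h+\ell_hqy,\\
\theta_d&=\operatorname{sat}_{\bar\theta}(\pi_v+\hat\alpha_c+\mu_v), & \hat\alpha_c&=\zeta_v+\ell_vz,
\end{aligned}\tag{6}
$$
$$
\begin{aligned}
\dot\varpi&=\nu\in M\operatorname{Sgn}(x),\\
\dot\zeta_h&=\ell_hq\Big(\kappa x+\frac{(1-\kappa y)y}{\Delta_x}\Big)\nu,\\
\dot\zeta_v&=\ell_v(\tan\hat\gamma-\tan\pi_v)\,\nu,\qquad \hat\gamma:=\operatorname{sat}_{\bar\gamma}(\theta_d-\hat\alpha_c).
\end{aligned}\tag{7}
$$

**Remark 1.** For frozen $\varpi$, the quantity $qy$ is constant along the LOS direction field $dy/dx=-y/\Delta_x$. Its change therefore reveals the course error. On a straight line with $x\equiv0$, the horizontal estimate reduces to $\hat\beta_c=\ell_hy+(\ell_h/\Delta_h)\int y\,d\varpi$.

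The relay in (7) is a rate-limited search for a horizontally nearest path point. Unlike the constraint $x_e^p\equiv0$, it is defined at every position. While it slides on $x=0$, the rate $\nu$ implicitly carries the along-track speed, but position remains the only measurement. The commands (6) are continuous in time.

Solutions are locally absolutely continuous, and differential relations are meant almost everywhere (a.e.). We repeatedly use the fact that such a function has zero derivative a.e. on its zero set. Define
$$
\rho=\sqrt{x^2+y^2},\qquad \tilde\chi=\chi-\psi_d-\hat\beta_c .
$$

**Proposition 1.** *Let Assumptions 3–4 hold. Along every motion (1) with $|\gamma|<\pi/2$, the law (6)–(7) satisfies*
$$
\dot{\hat\beta}_c=\frac{\ell_hqU_h}{\cos\mu_h}\sin\tilde\chi,\qquad
\dot{\hat\alpha}_c=\ell_v(\nu\tan\hat\gamma-U_h\tan\gamma), \tag{8}
$$
$$
\rho\dot\rho\le-U_{\max}|x|+U_h\,y\sin(\tilde\chi-\mu_h). \tag{9}
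$$
*Whenever $\bar\kappa\rho\le1/4$, it also satisfies*
$$
\frac{d|x|}{dt}\le-\frac{U_{\max}}2\quad\text{if }x\ne0,\qquad
(1-\kappa y)\nu=U_h\cos(\tilde\chi-\mu_h)\quad\text{if }x=0. \tag{10}
$$

**Proof.** By (6), $\chi-\pi_h=\tilde\chi-\mu_h$. Since $dq/dx=q/\Delta_x$, we have $\frac{d}{dt}(qy)=q(\dot y+\dot x\tan\mu_h)$. After inserting (2), the terms of $\dot{\hat\beta}_c$ that contain $\nu$ cancel, leaving
$$
\dot{\hat\beta}_c=\ell_hqU_h\big[\sin(\tilde\chi-\mu_h)+\tan\mu_h\cos(\tilde\chi-\mu_h)\big].
$$
This is the first identity in (8). The second follows from $\dot{\hat\alpha}_c=\dot\zeta_v+\ell_v\dot z$.

In $\rho\dot\rho=x\dot x+y\dot y$ the curvature terms cancel, and $x\nu=M|x|\ge2U_{\max}|x|$. This gives (9).

If $x\neq0$ and $\bar\kappa\rho\le1/4$, then $d|x|/dt\le U_{\max}-3M/4\le-U_{\max}/2$. Finally, $\dot x=0$ a.e. on $\{x=0\}$, which gives the identity in (10). ∎

### 3.1 Comparison with the time-based formulation

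Under Assumptions 1–2, $\tilde\chi=\tilde\beta_c$ modulo $2\pi$. By (8), $\hat\beta_c$ then never moves away from $\beta_c$, whatever the path and speed. The time-based law infers the direction of adaptation from the tracking errors, and twisting of the path frame can reverse that direction on average.

**Proposition 2.** *Consider the time-based law (3)–(4) under Assumptions 1–2, at a constant speed $U$.*

*(i) On every path that satisfies Assumption 4 and has constant elevation, the origin is ULES for all positive $k_h,k_v,\Delta_h,\Delta_v$, however large the twist rate.*

*(ii) Let $I\subset[-\bar\pi_v,\bar\pi_v]$ be any interval of positive length, and let $N>0$. There is a smooth path of bounded curvature with $\pi_v\in I$ on which the origin is unstable for every tuning with $k_h,k_v,\Delta_h^{-1},\Delta_v^{-1}\in(0,N]$.*

**Proof.** Let $s$ be arc length, with primes denoting $d/ds$. Put $\boldsymbol e=[y_e^p,z_e^p]^\top$ and $\boldsymbol b=[\tilde\beta_c,\tilde\alpha_c]^\top$. The constraint $x_e^p\equiv0$ gives
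$$
\dot s=\frac{v_T}{1-y_e^p\pi_h'\cos\pi_v+z_e^p\pi_v'},
$$
where $v_T$ is the velocity component along the path tangent. For bounded $\pi_h',\pi_v'$ this equals $U+O(\|\boldsymbol e\|+\|\boldsymbol b\|)$, so $s$ can replace time near the origin. Up to uniformly quadratic remainders, (3)–(4) become
$$
\boldsymbol e'=-(\boldsymbol D+\tau\boldsymbol J)\boldsymbol e+\boldsymbol B\boldsymbol b,\qquad
\boldsymbol b'=-\boldsymbol\Gamma\boldsymbol e. \tag{11}
$$
Here $c=\cos\pi_v$, $\tau=-\pi_h'\sin\pi_v$, and
$$
\boldsymbol B=\operatorname{diag}(c,1),\quad
\boldsymbol D=\operatorname{diag}\Big(\frac c{\Delta_h},\frac1{\Delta_v}\Big),\quad
\boldsymbol\Gamma=\frac{\operatorname{diag}(k_h,k_v)}U,\quad
\boldsymbol J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
$$

(i) For constant $c$, let $V_0=\frac12\|\boldsymbol e\|^2+\frac12\boldsymbol b^\top\boldsymbol B\boldsymbol\Gamma^{-1}\boldsymbol b-\eta\,\boldsymbol e^\top\boldsymbol b$. Along (11),
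$$
V_0'=-\boldsymbol e^\top(\boldsymbol D-\eta\boldsymbol\Gamma)\boldsymbol e-\eta\,\boldsymbol b^\top\boldsymbol B\boldsymbol b+\eta\,\boldsymbol b^\top(\boldsymbol D+\tau\boldsymbol J)\boldsymbol e .
$$
Since $\tau$ is bounded, $V_0$ and $-V_0'$ are uniformly positive definite for small $\eta>0$. The remainders add only cubic terms to $V_0'$, which proves ULES.

(ii) Shrink $I$ to a compact interval of positive length that excludes $0$. Choose $c_0,c_1>0$ with $[c_0-c_1,c_0+c_1]\subset\cos I$. For $L,\eta>0$, set
$$
\sigma=2\pi s/L,\qquad c=c_0+c_1\cos\sigma,\qquad \vartheta=\sigma+\eta\sin\sigma .
$$
Define the path by $\pi_v\in I$, $\cos\pi_v=c$ and $\pi_h'=-\vartheta'/\sin\pi_v$. It is smooth, its curvature is bounded, and $\tau=\vartheta'$.

Let $\langle\cdot\rangle$ denote the mean over one period. By oddness, $\langle\sin\vartheta\rangle=\langle c\sin\vartheta\rangle=0$. Expanding in $\eta$ gives
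$$
m_0:=\langle\cos\vartheta\rangle=-\frac\eta2+O(\eta^2),\qquad
m_1:=\langle c\cos\vartheta\rangle=\frac{c_1}2+O(\eta).
$$
Neither mean depends on $L$. Fix $\eta$ such that $m_0<0<m_1$.

The rotation $\boldsymbol R=\exp(\vartheta\boldsymbol J)$ is $L$-periodic and equals the identity at $s=0$. In the variables $(\boldsymbol R\boldsymbol e,\boldsymbol b)$, the system matrix of (11) is $\operatorname{diag}(\boldsymbol I,\boldsymbol\Gamma)\boldsymbol H(s)$, where
$$
\boldsymbol H=\begin{bmatrix}-\boldsymbol R\boldsymbol D\boldsymbol R^\top&\boldsymbol R\boldsymbol B\\-\boldsymbol R^\top&\boldsymbol 0\end{bmatrix}.
$$
Both factors are bounded uniformly in $L$ and in the admitted tunings. The transition matrix is therefore $\boldsymbol I+O(L)$ on $[0,L]$, and the monodromy matrix $\boldsymbol P$ satisfies
$$
\boldsymbol P-\boldsymbol I=L\operatorname{diag}(\boldsymbol I,\boldsymbol\Gamma)\big(\langle\boldsymbol H\rangle+O(L)\big).
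$$
The off-diagonal blocks of $\langle\boldsymbol H\rangle$ are $\operatorname{diag}(m_1,m_0)$ and $-m_0\boldsymbol I$, so $\det\langle\boldsymbol H\rangle=m_0^3m_1<0$. Hence, for one sufficiently small $L$ and all admitted tunings,
$$
\det(\boldsymbol I-\boldsymbol P)=L^4\det\boldsymbol\Gamma\,\big(m_0^3m_1+O(L)\big)<0 .
$$
The characteristic polynomial of $\boldsymbol P$ is negative at $1$ and tends to $+\infty$, so it has a real root greater than $1$. The nonlinear error system is smooth and $L$-periodic near the origin, and $\boldsymbol P$ is the derivative of its period map. Instability follows by linearization. ∎

The path in (ii) is tightly wound. With a varying speed, classical parametric resonance gives instability without any curvature.

**Proposition 3.** *Consider (3) on a horizontal straight line under Assumptions 1–2. For any $k_h>0$ and $0<U_{\min}<U_{\max}$, there is a smooth periodic speed satisfying Assumption 3 for which the origin is unstable whenever $\Delta_h$ is sufficiently large.*

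**Proof.** The set $z_e^p=\tilde\alpha_c=0$ is invariant. On it, the linearization is
$$
\dot y_e^p=U(\tilde\beta_c-y_e^p/\Delta_h),\qquad \dot{\tilde\beta}_c=-k_hy_e^p .
$$
For $1/\Delta_h=0$ and constant $U$, a quarter oscillation maps $(y_e^p,\tilde\beta_c)$ to $(\sqrt{U/k_h}\,\tilde\beta_c,\,-\sqrt{k_h/U}\,y_e^p)$. A quarter oscillation at $U_{\min}$ followed by one at $U_{\max}$ thus has the multiplier $-\sqrt{U_{\max}/U_{\min}}<-1$. The monodromy matrix depends continuously on the coefficients in $L^1$. An unstable multiplier therefore persists when $U$ is slightly mollified and $1/\Delta_h$ is small. ∎

Consequently, Theorem 1 of Coates and Fossen (2025) needs an additional hypothesis if it is read as allowing every bounded time-varying speed together with every tuning. Our proofs do not use that theorem.

## 4 ALOS guidance for curved 3-D path following

Define
$$
\boldsymbol\xi=[x,y,z,\tilde\alpha_c,\tilde\beta_c]^\top,\qquad
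\underline U=U_{\min}\cos\bar\gamma,\qquad
\lambda_0=\underline U\min\Big\{\ell_h,\ell_v,\frac1{\Delta_h},\frac1{\Delta_v}\Big\}.
$$

**Theorem 1 (USGES on curved paths).** *Let Assumptions 1–4 hold, and apply the law of Definition 1 with any $\Delta_h,\Delta_v,\ell_h,\ell_v>0$. Solutions exist from every initial state. All maximal solutions are defined for $t\ge t_0$ and satisfy $|\theta|\le\bar\theta$ and $|\gamma|<\bar\gamma$.*

*For every $\beta_0\in(0,\pi)$ and $\lambda\in(0,\lambda_0)$, there is $K\ge1$ such that every solution with $|\tilde\beta_c(t_0)|\le\beta_0$ satisfies*
$$
\|\boldsymbol\xi(t)\|\le K\|\boldsymbol\xi(t_0)\|\exp\Big(-\lambda\max\big\{0,\ t-t_0-K\|\boldsymbol\xi(t_0)\|\big\}\Big),\qquad t\ge t_0. \tag{12}
$$
*The constant $K$ depends only on $\beta_0$, $\lambda$, the design parameters and the bounds in Assumptions 2–4. After a finite time, $x\equiv0$ and $|\dot\varpi-U_h|\le K\|\boldsymbol\xi\|$.*

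*In particular, the origin is USGES on the domain $|\tilde\beta_c|<\pi$: for every $r>0$, if $\|\boldsymbol\xi(t_0)\|\le r$ and $|\tilde\beta_c(t_0)|\le\beta_0$, then*
$$
\|\boldsymbol\xi(t)\|\le Ke^{\lambda Kr}\,\|\boldsymbol\xi(t_0)\|\,e^{-\lambda(t-t_0)} .
$$

**Proof.** Take $t_0=0$ and $r=\|\boldsymbol\xi(0)\|$. The letter $C$ denotes constants with the same dependence as $K$. Put
$$
\epsilon=\min\{\bar\theta-\bar\pi_v-\bar\alpha,\ \bar\gamma-\bar\theta-\bar\alpha\}>0 .
$$

*Step 1: Solutions.* Since $\gamma=\theta_d-\alpha_c$, we have $|\gamma|\le\bar\gamma-\epsilon$, and hence $\underline U\le U_h\le U_{\max}$.

The closed loop is a differential inclusion in $(\boldsymbol p^n,\varpi,\zeta_h,\zeta_v)$. Its right-hand side is locally bounded, measurable in time and upper semicontinuous in the state, with nonempty compact convex values. Such an inclusion has local solutions, which can be continued while they remain bounded (Filippov, 1988, §7). The rates of $\boldsymbol p^n$ and $\varpi$ are bounded. Thus $x,y,z$, and then $\dot\zeta_h,\dot\zeta_v$, are bounded on bounded intervals, which excludes finite escape.

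*Step 2: Scalar inequalities.* By (8),
$$
\dot{\tilde\beta}_c=-a(t)\sin\tilde\beta_c,\qquad
a:=\frac{\ell_hqU_h}{\cos\mu_h}\ge\frac{\ell_h\underline U\Delta_h}{\Delta_h+2\rho}, \tag{13}
$$
where we used $q=\Delta_h/(\Delta_x-x)$ and $\Delta_x\le\Delta_h+|x|$. In particular, $|\tilde\beta_c|$ is nonincreasing.

Inequality (9) gives $\dot\rho\le U_{\max}$. We also have
$$
y\sin(\tilde\beta_c-\mu_h)\le-\frac{y^2}{\sqrt{\Delta_h^2+\rho^2}}+|y||\tilde\beta_c|,\qquad
|x|\ge\frac{x^2}{\sqrt{\Delta_h^2+\rho^2}} .
$$
Inserting these in (9) yields
$$
\dot\rho\le-f_1(\rho)+U_{\max}|\tilde\beta_c|,\qquad f_1(v):=\frac{\underline Uv}{\sqrt{\Delta_h^2+v^2}}. \tag{14}
$$

Let $w=\nu-U_h$. Since $\theta_d-\hat\alpha_c=\gamma+\tilde\alpha_c$, (8) gives
$$
\dot{\tilde\alpha}_c=-\ell_vU_h\big[\tan\operatorname{sat}_{\bar\gamma}(\gamma+\tilde\alpha_c)-\tan\gamma\big]-\ell_vw\tan\hat\gamma .
$$
Because $|\gamma|\le\bar\gamma-\epsilon$, the bracket has the sign of $\tilde\alpha_c$ and magnitude at least $\min\{|\tilde\alpha_c|,\epsilon\}$. Hence
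$$
\frac{d|\tilde\alpha_c|}{dt}\le-f_2(|\tilde\alpha_c|)+C|w|,\qquad f_2(v):=\ell_v\underline U\min\{v,\epsilon\}. \tag{15}
$$

Next, $\dot z=-U_h(\tan\gamma-\tan\pi_v)+w\tan\pi_v$. Compare $\gamma$ with
$$
\gamma_0=\operatorname{sat}_{\bar\theta}(\pi_v+\alpha_c+\mu_v)-\alpha_c .
$$
Both lie in $[-\bar\gamma,\bar\gamma]$, where the tangent is Lipschitz, and $|\gamma-\gamma_0|\le\min\{|\tilde\alpha_c|,\pi\}$. Since $|\pi_v+\alpha_c|\le\bar\theta-\epsilon$, the difference $\gamma_0-\pi_v$ has the sign of $z$ and magnitude at least $\min\{|\mu_v|,\epsilon\}$. Therefore
$$
\frac{d|z|}{dt}\le-f_3(|z|)+C\min\{|\tilde\alpha_c|,\pi\}+C|w|, \tag{16}
$$
where $f_3(v):=\underline U\min\{\arctan(v/\Delta_v),\epsilon\}$.

*Step 3: Horizontal capture.* Fix $\lambda_1\in(\lambda,\lambda_0)$. Each $f_i$ is nondecreasing, vanishes at zero, and has slope at least $\lambda_0$ there. We can thus choose $\delta\in(0,1)$ so small that
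$$
f_i(v)\ge\lambda_1S(v)\quad(v\ge0,\ i=1,2,3),\qquad S(v):=\min\{v,\delta\},
$$
and
$$
\bar\kappa\delta\le\frac14,\qquad \lambda\delta\le\frac{U_{\max}}4,\qquad
\frac{\ell_h\underline U\Delta_h}{\Delta_h+2\delta}\,\frac{\sin\delta}\delta\ge\lambda_1 . \tag{17}
$$
Let $\delta_1=\min\{\delta,\lambda_1\delta/(2U_{\max})\}$ and $\Omega=\{\boldsymbol\xi:|\tilde\beta_c|\le\delta_1,\ \rho\le\delta\}$. This set places no restriction on $z$ or $\tilde\alpha_c$.

Integrating (13) with $\rho(t)\le r+U_{\max}t$ gives
$$
\tan\frac{|\tilde\beta_c(t)|}2\le\tan\frac{\beta_0}2\,
\Big(1+\frac{2U_{\max}t}{\Delta_h+2r}\Big)^{-\ell_h\underline U\Delta_h/(2U_{\max})} .
$$
So $|\tilde\beta_c|\le\delta_1$ from some time $T_1\le C(1+r)$ onward, and $\rho(T_1)\le C(1+r)$. Once $|\tilde\beta_c|\le\delta_1$, (14) gives $\dot\rho\le-\lambda_1\delta/2$ whenever $\rho\ge\delta$. Hence $\Omega$ is forward invariant, and it is first reached at a time $T\le C(1+r)$.

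If $\boldsymbol\xi(0)\in\Omega$, then $T=0$. Otherwise $r>\delta_1$. In both cases $T\le Cr$. The quantities $\rho$, $|z|$ and $|\tilde\alpha_c|$ grow at rates at most $C$, by (9), (2) and (8). Therefore
$$
\|\boldsymbol\xi(t)\|\le Cr\qquad\text{for }0\le t\le T. \tag{18}
$$

*Step 4: A Lyapunov function on $\Omega$.* Let $t\ge T$, and let $\iota$ equal $1$ when $x\ne0$ and $0$ otherwise. When $x=0$, (10) gives
$$
w=\kappa y\nu-U_h\big(1-\cos(\tilde\beta_c-\mu_h)\big).
$$
Since $|\mu_h|\le\rho/\Delta_h$, and $|w|\le M+U_{\max}$ always, it follows that
$$
|w|\le C(\iota+\rho+|\tilde\beta_c|). \tag{19}
$$
Also, $\min\{v,\pi\}\le(\pi/\delta)S(v)$ and $|x|\le\delta\iota$. By (10), (13)–(17) and (19), there is a constant $C_1$ with
$$
\begin{aligned}
\tfrac{d}{dt}|\tilde\beta_c|&\le-\lambda_1|\tilde\beta_c|,\\
\dot\rho&\le-\lambda_1\rho+C_1|\tilde\beta_c|,\\
\tfrac{d}{dt}|x|&\le-\lambda|x|-\tfrac14U_{\max}\,\iota,\\
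\tfrac{d}{dt}|\tilde\alpha_c|&\le-\lambda_1S(|\tilde\alpha_c|)+C_1(\iota+\rho+|\tilde\beta_c|),\\
\tfrac{d}{dt}|z|&\le-\lambda_1S(|z|)+C_1\big(S(|\tilde\alpha_c|)+\iota+\rho+|\tilde\beta_c|\big).
\end{aligned}
$$
Define
$$
V=|z|+A|\tilde\alpha_c|+A^2(|x|+\rho)+A^3|\tilde\beta_c|,\qquad
A=\max\Big\{1,\frac{3C_1}{\lambda_1-\lambda},\frac{8C_1}{U_{\max}}\Big\}.
$$
Then $\|\boldsymbol\xi\|\le V\le C\|\boldsymbol\xi\|$. The positive terms in the resulting bound on $\dot V$ sum to at most
$$
C_1S(|\tilde\alpha_c|)+2C_1A(\iota+\rho)+3C_1A^2|\tilde\beta_c| .
$$
By the choice of $A$, they are absorbed by the term $-\frac14A^2U_{\max}\iota$ and the margin $\lambda_1-\lambda$. Thus
$$
\dot V\le-\lambda\big[S(|z|)+AS(|\tilde\alpha_c|)+A^2(|x|+\rho)+A^3|\tilde\beta_c|\big]\le-\lambda\min\{V,\delta\}.
$$
The last step holds because the bracket equals $V$ when $|z|,|\tilde\alpha_c|\le\delta$, and is at least $\delta$ otherwise.

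By (18), $V(T)\le Cr$. The function $V$ is nonincreasing after $T$, and it is at most $\delta$ from the time $T'=T+V(T)/(\lambda\delta)\le Cr$ onward. Hence $V(t)\le Cr\,e^{-\lambda(t-T')}$ for $t\ge T'$. Together with (18), this proves (12).

Finally, (10) gives $x\equiv0$ for $t\ge T+2\delta/U_{\max}$, and (19) then bounds $\dot\varpi-U_h$. ∎

**Remark 2.** On general curves, Coates and Fossen (2025) obtain local stability for small $|\omega_x|$. Theorem 1 holds from every initial position and has no such smallness condition. It applies in particular to the paths and speeds of Propositions 2 and 3. USGES allows the rate to deteriorate with the radius of the initial ball, whereas $\lambda$ in (12) does not. The curvature bound enters only through $K$.

**Remark 3.** Three restrictions in Theorem 1 cannot be removed.

- By (13), $\tilde\beta_c=\pi$ (mod $2\pi$) is invariant, so this initial value must be excluded.
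- The distance to a straight line decreases at a rate of at most $U_{\max}$. No guidance law can therefore satisfy (12) with a delay sublinear in the initial error.
- Consider any law that does not know $\alpha_c$. To hold a line of elevation $\bar\pi_v$ when $\alpha_c=\bar\alpha$, it must command $\theta_d=\bar\pi_v+\bar\alpha$. Started from the same position and controller state with $\alpha_c=-\bar\alpha$, it produces $\gamma=\bar\pi_v+2\bar\alpha$. The slope margin in Assumption 4 is thus necessary for keeping $|\gamma|<\pi/2$ from every initial state.

## 5 Extension to time-varying crab angles

A steady current generally produces varying crab angles on a curved path, and real autopilots have tracking errors. We therefore replace Assumptions 1–2 by the amplitude bounds
$$
|\operatorname{ssa}(\chi-\psi_d)|\le\bar\beta<\pi/4,\qquad |\theta_d-\gamma|\le\bar\alpha, \tag{20}
$$
where $\operatorname{ssa}$ reduces an angle to $[-\pi,\pi)$. These offsets combine crab angle and autopilot error. They may depend on the state and vary arbitrarily fast.

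**Theorem 2 (Ultimate bounds).** *Let Assumptions 3–4 hold, and suppose that (5) holds with $\bar\alpha$ replaced by*
$$
\bar\alpha_e=\bar\alpha+\arcsin(\tan^2\bar\beta).
$$
*Fix $\Delta_h,\Delta_v>0$ and $M\ge2U_{\max}$. There is $\ell^*>0$ such that, for all $\ell_h\ge\ell^*$ and $\ell_v>0$, every motion on $[t_0,\infty)$ that satisfies (1), (6), (7), (20) and $|\hat\beta_c(t_0)|\le\bar\beta$ has $x\equiv0$ after a finite time, and*
$$
\limsup_{t\to\infty}|y|\le\frac{2\bar\beta}{\ell_h},\qquad
\limsup_{t\to\infty}|z|\le\frac{2(\bar\theta-\bar\pi_v)}{\ell_v}. \tag{21}
$$

**Proof.** Here $c$ and $C$ denote positive constants independent of $\ell_h$, $\ell_v$ and the motion. By (20), $|\gamma|<\bar\gamma$, so $U_h\ge\underline U$. By (8), the interval $|\hat\beta_c|\le\bar\beta$ is invariant. Hence $|\tilde\chi|\le2\bar\beta$ modulo $2\pi$, and (9) gives
$$
\rho\dot\rho\le-U_{\max}|x|-\frac{\underline U\cos(2\bar\beta)\,y^2}{\sqrt{\Delta_h^2+\rho^2}}+U_h\,y\cos\mu_h\sin\tilde\chi . \tag{22}
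$$

*Step 1: Horizontal capture.* Since $|y|\cos\mu_h\le\Delta_h+|x|$, the last term of (22) is at most $U_{\max}\sin(2\bar\beta)(\Delta_h+|x|)$. As $\sin2\bar\beta<1$,
$$
\rho\dot\rho\le-\frac{c\rho^2}{\sqrt{\Delta_h^2+\rho^2}}+U_{\max}\Delta_h .
$$
So eventually $\rho\le C$.

By (8), the last term of (22) also equals $F\dot{\hat\beta}_c/\ell_h$, where $F=y\cos^2\mu_h/q$ is a smooth function of $(x,y)$. Once $\rho\le C$, (2) gives $|F|,|\dot F|\le C$. The function $W=\rho^2/2-F\hat\beta_c/\ell_h$ then satisfies
$$
|W-\rho^2/2|\le C/\ell_h,\qquad \dot W\le-c\rho^2+C/\ell_h .
$$
By comparison, $\limsup\rho^2\le C/\ell_h$.

For large $\ell_h$, (10) now shows that eventually $x\equiv0$ and
$$
Q:=\frac{U_h}\nu=\frac{1-\kappa y}{\cos(\tilde\chi-\mu_h)} .
$$
By increasing $\ell^*$, we can make $Q$ eventually lie in any prescribed neighborhood of $[1,\sec2\bar\beta]$. In particular, $\nu\ge c$ eventually.

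*Step 2: Cross-track bound.* With $x=0$, we have $\ell_hy=\hat\beta_c-\zeta_h$ and
$$
\dot\zeta_h=\frac{(1-\kappa y)\nu}{\Delta_h}\,(\hat\beta_c-\zeta_h).
$$
The coefficient is bounded below by a positive constant, so $\limsup|\zeta_h|\le\bar\beta$. This gives the first bound in (21).

*Step 3: Vertical-track bound.* Fix $a_1,a_2$ with
$$
\bar\alpha_e<a_1<a_2<\min\{\bar\theta-\bar\pi_v,\ \bar\gamma-\bar\theta\}.
$$
Let $\gamma_e=\arctan(Q\tan\gamma)$. Then $|\gamma_e-\gamma|<\pi/2$ and
$$
\sin(\gamma_e-\gamma)=\frac{Q-1}{Q+1}\sin(\gamma_e+\gamma).
$$
For $Q\in[1,\sec2\bar\beta]$, the fraction lies in $[0,\tan^2\bar\beta]$. For $\ell^*$ large enough, the angle $\alpha_e:=\theta_d-\gamma_e$ therefore eventually satisfies $|\alpha_e|\le a_1$, and $|\gamma_e|\le\bar\theta+a_1<\bar\gamma$. By (8),
$$
\dot{\hat\alpha}_c=\ell_v\nu\big[\tan\operatorname{sat}_{\bar\gamma}(\gamma_e+\alpha_e-\hat\alpha_c)-\tan\gamma_e\big].
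$$
Whenever $|\hat\alpha_c|\ge a_2$, this gives $d|\hat\alpha_c|/dt\le-\ell_v\nu(a_2-a_1)$. So eventually $|\hat\alpha_c|\le a_2$.

From then on $|\theta_d-\hat\alpha_c|<\bar\gamma$, and
$$
\hat\gamma-\pi_v=\operatorname{sat}_{\bar\theta}(\pi_v+\hat\alpha_c+\mu_v)-(\pi_v+\hat\alpha_c).
$$
This difference has the sign of $z$ and magnitude at least $\min\{|\mu_v|,\bar\theta-\bar\pi_v-a_2\}$. If $|\zeta_v|>a_2$, then $z=(\hat\alpha_c-\zeta_v)/\ell_v$ has the sign opposite to $\zeta_v$, and (7) gives
$$
\frac{d|\zeta_v|}{dt}\le-c\,\ell_v\min\Big\{\arctan\frac{|\zeta_v|-a_2}{\ell_v\Delta_v},\ \bar\theta-\bar\pi_v-a_2\Big\}.
$$
Hence $\limsup|\zeta_v|\le a_2$ and $\limsup|z|\le2a_2/\ell_v$, which proves (21). ∎

## 6 Conclusions

No tuning of the time-based 3-D ALOS law is stable on all curved paths, even at constant speed and small slope. The distance-based law uses position alone and achieves USGES on all paths of bounded horizontal curvature that meet a necessary slope margin. This holds for ideal autopilots, constant crab angles, any speed within positive bounds, and every horizontal estimation error below 180°. Under the amplitude, slope, initialization and gain conditions of Theorem 2, the same law keeps explicit ultimate bounds when the crab angles vary and the autopilots are imperfect. The analysis is kinematic and in continuous time. Sampling of the relay, measurement noise, and exact convergence with heading-dependent crab angles are not treated.
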